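# Ex-Post Group Fairness in Set Packing with an Asymptotically Optimal Approximation Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

A kidney exchange can treat patient groups fairly on average and still be unfair in the one allocation it carries out. Duppala, Luque, Dickerson and Srinivasan model group fairness in such markets as fair $k$-set packing (FAIRSP) with $c$ groups. They obtain approximation factor $k+\epsilon_k$ with fairness in expectation. On restricted instances, they obtain $\mathcal O(ck^2)$ with ex-post fairness up to a constant.

For every fixed $\epsilon>0$ and all large $k$, we give a polynomial-time algorithm with factor $(1/4+\epsilon)k$ that meets the prescribed proportions exactly in expectation. If the instance has a sufficiently large fair fractional packing, the output also meets them within a factor $1+\delta$ with high probability. We need no bound on element frequencies, and the proportions may be arbitrary. A second algorithm gives the same kinds of fairness for every $k$, with factor $24/11+\epsilon$ when $k=3$. Finally, we prove that no lottery that is ex-post fair with probability tending to one can improve the constant $1/4$, regardless of running time.

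## 1 Introduction

Kidney exchange programs select disjoint short cycles of patient-donor pairs [Abraham *et al.*, 2007]. When cycles have length at most $k$, this is a $k$-set packing problem. Maximizing total utility tends to leave out groups that are hard to match [Dickerson *et al.*, 2014], so a policymaker may wish to fix the share of transplants that each group receives.

[Duppala *et al.*, 2023] formalize this as FAIRSP. The input consists of nonempty sets $S_1,\dots,S_m\subseteq[n]$ of size at most $k$, weights $w_a\ge0$, a coloring of $[n]$ with $c$ colors, and a vector $\vec p$ of proportions summing to one. Let $v_{a\ell}$ count the elements of color $\ell$ in $S_a$. For a packing $M\subseteq[m]$, write $N_\ell=\sum_{a\in M}v_{a\ell}$ and $N=\sum_\ell N_\ell$. The goal is a distribution over packings of maximum expected weight subject to $\mathbb E[N]>0$ and $\mathbb E[N_\ell]=p_\ell\,\mathbb E[N]$ for all $\ell$. We call this maximum OPT.

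A lottery that serves only one group, chosen at random, can satisfy these constraints. Since a program runs its lottery once, we also want the realized packing to be close to proportional. We show that on large instances the worst-case cost of this requirement, measured against OPT, is a factor $(1/4+o(1))k$.

## 2 Related Work

The natural LP for $k$-set packing has integrality gap $k-1+1/k$ whenever a projective plane of order $k-1$ exists [Füredi *et al.*, 1993; Chan and Lau, 2012]. Local search achieves $(k+1)/2+\epsilon$ with weights [Berman, 2000]. Recent work gives $3/2+\epsilon$ for $k=3$ [Wang *et al.*, 2026] and about $0.4226k$ for large $k$ [Taziki and Zenklusen, 2026]. The leading constant was then settled at $1/4$ by [Hajiaghayi and Mittal, 2026] and [Hu *et al.*, 2026]. The former obtain $k/4+\mathcal O(k/\log k)$, and both prove hardness results with the same leading constant. All of these algorithms optimize a single linear objective.

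For FAIRSP, [Duppala *et al.*, 2023] give two algorithms. FAIRSAMPLE builds on [Brubach *et al.*, 2019] and has factor $k+\epsilon_k$, where $\epsilon_k\to0$. It is nearly fair in expectation and has no ex-post guarantee. FAIRELIMINATE has factor $\mathcal O(ck^2)$ and is ex-post fair up to a constant. It requires a large packing size, $p_\ell=\Theta(1/c)$, and that no element lie in more than $f$ sets, where $f=o(\sqrt n)$ or $f=o(n/(k^6c^4))$. We know of no better ex-post guarantee for $k\ge3$.

More is known for $k=2$. [Chekuri *et al.*, 2011] round points of the matching polytope with concentration and an arbitrarily small loss. [Duppala *et al.*, 2025] use martingales for proportionally fair bipartite matching, and [Balasubramanian *et al.*, 2026] obtain logarithmic additive error per color. Our improvements concern $k\ge3$.

## 3 Preliminaries and Main Contributions

Inputs are rational. We assume $p^*:=\min_\ell p_\ell>0$, since sets that contain a color with $p_\ell=0$ can be deleted. For a vector $x$ we write $x(U)=\sum_{a\in U}x_a$. We assume that explicitly given rational distributions can be sampled exactly. With fair coins, this takes expected polynomial time.

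**Approximation factor.** An algorithm has factor $\alpha$ if its expected weight is at least $\mathrm{OPT}/\alpha$ on every feasible instance.

**Fairness notions.** We use the two notions of [Duppala *et al.*, 2023]. *Randomized approximate fairness* (RF) with factor $\gamma$ means that $\mathbb E[N_\ell]/\mathbb E[N_{\ell'}]\le\gamma p_\ell/p_{\ell'}$ for all $\ell,\ell'$. Call a packing *$\gamma$-fair* if every $N_\ell$ is positive and $N_\ell/N_{\ell'}\le\gamma p_\ell/p_{\ell'}$ for all $\ell,\ell'$. *Strongly randomized approximate fairness* (SRF) with factor $\gamma$ means that the output is $\gamma$-fair with probability at least $0.99$.

**Parameters.** A *fair fractional packing* is a vector $y\ge0$ with

$$\sum_{a:\,j\in S_a}y_a\le1\quad(j\in[n]),\qquad \sum_a v_{a\ell}y_a=p_\ell\sum_a|S_a|y_a\quad(\ell\in[c]).\tag{1}$$

Let $\nu$ be the maximum of $\sum_a|S_a|y_a$ subject to (1). It is at least the packing size that FAIRELIMINATE needs to be large. Some size assumption is unavoidable for SRF, because a small feasible instance may have no packing that contains every color.

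**Connections to existing works.** We claim no novelty for RF alone. Separating the dual of the LP over lotteries is a weighted set packing problem, so the standard ellipsoid argument [Carr and Vempala, 2002; Jansen, 2003] transfers deterministic approximation algorithms to FAIRSP. That route gives no control over the realized packing. Our contribution is to obtain RF and SRF together.

### 3.1 Main Contributions

The constants hidden in $\Omega(\cdot)$ in the next two theorems are absolute. Both algorithms run in time $(m+1)^{\mathcal O(t)}$ times a polynomial in the input length.

**Theorem 1.** *Let $t\in[k]$ and let $\epsilon\in(0,1]$ be rational. On every feasible instance, FAIRPIVOT has approximation factor $(1+\epsilon)\frac{5t+1}{8t-2}\,k$ and guarantees RF with $\gamma=1$. For every $\delta\in(0,1]$, its output is $(1+\delta)$-fair with probability at least*

$$1-2c\exp\Big(-\Omega\Big(\frac{\epsilon\,\delta^2p^*\nu}{t^3k^2}\Big)\Big).$$

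**Theorem 2.** *Let $L\ge4$ be an integer with $t:=L4^L\le k$. On every feasible instance, FAIRCLAW has approximation factor $(1/4+16/L)\,k$ and guarantees RF with $\gamma=1$. For every $\delta\in(0,1]$, its output is $(1+\delta)$-fair with probability at least*

$$1-2c\exp\Big(-\Omega\Big(\frac{\delta^2p^*\nu}{t^8k^2}\Big)\Big).$$

**Theorem 3.** *Fix $\epsilon\in(0,1]$ and $\gamma\ge1$. For every sufficiently large $k$, there are $c$ and $\vec p$ for which unit-weight instances with arbitrarily large $\nu$ have the following property. Every distribution whose outcome is $\gamma$-fair with probability at least $1-\tau$ has expected weight at most $\big(\frac{4+\epsilon}{k}+\tau\big)\mathrm{OPT}$.*

For fixed $t$ and $\epsilon$, both algorithms guarantee SRF with $\gamma=1+\delta$ once $\nu$ exceeds a constant multiple of $k^2\log(2c)/(\delta^2p^*)$. Neither the approximation factor nor this threshold involves $f$, and the factor does not involve $c$.

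Theorem 2 is our main result. For fixed $k$, the largest admissible $L$ gives factor $k/4+\mathcal O(k/\log k)$. This matches the best known bound for the weighted problem without fairness, although our running time is larger.

The constants in Theorem 2 make it useful only for very large $k$, and Theorem 1 covers the remaining range. With $t=2$ it gives $(1+\epsilon)11k/14$ in polynomial time, even if $k$ is part of the input. With $t=k\ge3$ and small $\epsilon$, its factor is below $k-1+1/k$. For the kidney exchange case $k=3$, the factor is arbitrarily close to $24/11$. We do not claim that Theorem 1 is tight.

**Remark 1.** The constant $1/4$ is optimal in two senses. Theorem 3 is unconditional and applies when the failure probability vanishes as $\nu$ grows, as it does in Theorem 2. It says little if the failure probability is fixed at $0.01$. For that case, note that $c=1$ is ordinary set packing. For large $k$, approximating this within $k/(4+\epsilon)$ is NP-hard under randomized reductions [Hajiaghayi and Mittal, 2026, Theorem 1.5].

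## 4 Randomized Algorithms

We work in the conflict graph on $[m]$, where two distinct indices are adjacent if their sets intersect. Let $\Gamma(a)$ and $\Gamma[a]$ be the open and closed neighborhoods of $a$, and let $\Gamma[I]=\bigcup_{a\in I}\Gamma[a]$. Let $\mathcal J_u$ be the family of independent subsets of $\Gamma[u]$ of size at most $t$, including $\varnothing$.

Call $x\ge0$ *$t$-local* if for each $u$ there is a distribution $\mu_u$ on $\mathcal J_u$ with

$$\Pr_{J\sim\mu_u}[a\in J]=t\,x_a\qquad\text{for all }a\in\Gamma[u].\tag{2}$$

These are the constraints of the local configuration LP of [Hu *et al.*, 2026]. They imply

$$x_a\le1/t,\qquad x(\Gamma[u])\le1.\tag{3}$$

Let LP$(t)$ maximize $\sum_aw_ax_a$ over pairs $(x,\mu)$ such that (2) holds and $x$ satisfies the equalities in (1).

**Lemma 1.** *Let $t\in[k]$. The value of LP$(t)$ is at least $\mathrm{OPT}/k$. If $y$ satisfies (1), then $y/(kt)$ is feasible for LP$(t)$.*

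*Proof.* A packing has at most $k$ members in $\Gamma[u]$, since they meet $S_u$ in disjoint nonempty parts. Draw a packing from an optimal distribution, place those members in distinct slots out of $k$, and keep $t$ uniformly random slots. This defines $\mu_u$ and shows that the marginals of the distribution, divided by $k$, are feasible.

For the second claim, (1) gives $y(\Gamma[u])\le k$. So we can set $\mu_u(\{a\})=y_a/k$ for $a\in\Gamma[u]$ and put the remaining probability on $\varnothing$. □

Our main tool is a rounding theorem that involves neither weights nor colors.

**Theorem 4.** *Let $x$ be $t$-local, with the distributions $\mu_u$ given. Let either*

- *(a) $t\ge1$, $\rho=\frac{8t-2}{5t+1}$ and $B=37t$; or*
- *(b) $t=L4^L$ for an integer $L\ge4$, $\rho=\frac{4L^2}{(L+1)(L+36)}$ and $B=t^3$.*

*In time $(m+1)^{\mathcal O(t)}$ times a polynomial in the input length, one can sample an independent set $M$ with $\Pr[a\in M]=\rho x_a$ for all $a$. Moreover, for every $g\in[0,1]^m$ and $\delta\in(0,1]$, the sum $X=\sum_{a\in M}g_a$ satisfies*

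$$\Pr\big[\,|X-\mathbb EX|\ge\delta\,\mathbb EX\,\big]\le2\exp\Big(-\frac{\delta^2\,\mathbb EX}{64B^2}\Big).\tag{4}$$

**Algorithm 1** FAIRPIVOT and FAIRCLAW

1. Compute a point $\hat y$ of (1) that attains $\nu$. If $\nu=0$, return "Infeasible".
2. Compute an optimal solution $x^*$ of LP$(t)$.
3. Set $x=\big(x^*+\epsilon\hat y/(kt)\big)/(1+\epsilon)$, and mix the local distributions in the same proportions. FAIRCLAW uses $\epsilon=1/L$.
4. Round $x$ by Theorem 4(a) for FAIRPIVOT, or by Theorem 4(b) for FAIRCLAW.

*Proof of Theorems 1 and 2.* The marginals of a fair distribution satisfy (1), so a feasible instance has $\nu>0$. By Lemma 1, $x$ is feasible for LP$(t)$, and the expected weight of the output is at least $\rho\,\mathrm{OPT}/((1+\epsilon)k)$. In case (a) this is the claimed factor. In case (b), $1/\rho\le1/4+12/L$, and $(1+1/L)(1/4+12/L)\le1/4+16/L$.

The marginals are exactly $\rho x$, so $\mathbb E[N_\ell]=p_\ell\,\mathbb E[N]$. In both cases $\rho\ge1/4$, and Step 3 gives $\mathbb E[N]\ge\epsilon\nu/(8kt)>0$.

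For each color $\ell$, apply (4) with $g_a=v_{a\ell}/k$ and deviation $\delta/3$. Here $\mathbb EX\ge\epsilon p^*\nu/(8k^2t)$. If none of the $c$ deviations occurs, the output is $(1+\delta)$-fair, because $\frac{1+\delta/3}{1-\delta/3}\le1+\delta$. A union bound gives the stated probabilities, using $1/L\ge1/t$ in case (b). □

**Algorithmic challenges and techniques.** The set packing algorithms of [Hajiaghayi and Mittal, 2026] and [Hu *et al.*, 2026] repeatedly commit to a small independent set. They choose it by its effect on one weighted potential. Fairness requires control of many sums at once. We therefore give each vertex its own potential and find transition rates under which *every* potential has nonnegative drift.

The form $z_a/D_a$ of the potential in Section 4.3 also appears in [Hu *et al.*, 2026]. Greedy selection guided by a function of the degree goes back to [Shearer, 1983]. [Martinsson and Steiner, 2025] combine it with reweighting to get per-vertex guarantees in triangle-free graphs. The marking step below is an exact version of the attenuation used in FAIRSAMPLE, and the tail bound is an exponential supermartingale argument in the style of [Freedman, 1975].

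### 4.1 From Drift to Concentration

A *scheme* is a process whose state includes a set $A$ of *live* vertices and a set $P$ of *picked* vertices. Initially $A=\{a:x_a>0\}$ and $P=\varnothing$. Each state has a list of *moves* with nonnegative rates. A move adds an independent set $I\subseteq A$, possibly empty, to $P$. It removes from $A$ at least the vertices of $\Gamma[I]$, and it may update auxiliary data. Removed vertices never return, so $P$ is always independent. Moves that leave the state unchanged are ignored.

Each vertex has a *promise* $\psi_a$, which is a function of the state. It is positive if $a$ is live and zero otherwise. Put $W_a=\mathbf 1[a\in P]+\psi_a$, and let $\pi_a$ be the total rate of the moves that pick $a$. For a function $F$ of the state, define

$$\mathcal LF=\sum_{\text{moves}}\text{rate}\cdot\Delta F,\qquad \mathcal L^+F=\sum_{\text{moves}}\text{rate}\cdot\max(\Delta F,0).$$

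**Lemma 2.** *Suppose that every run of a scheme has at most $T$ moves. Suppose also that, for some $B\ge1$, the following hold in every state and for every live $a$:*

- *(C1) $\pi_a>0$ and $\mathcal LW_a\ge0$;*
- *(C2) $\mathcal L^+W_a\le B\pi_a$;*
- *(C3) $\psi_a\le B$, and every move satisfies $|I|\le B$ and $\sum_b|\Delta W_b|\le B$.*

*Then in at most $T+m$ steps one can sample an independent set $M$ that satisfies (4) and contains each $a$ with probability equal to its initial promise.*

*Proof.* For each live unmarked $a$, add a move of rate $\mathcal LW_a/\psi_a$ that *marks* $a$. Marks are permanent and do not affect the scheme. While $A\ne\varnothing$, perform one move, chosen with probability proportional to its rate. Return the set $M$ of picked unmarked vertices.

Let $Y_a=W_a\cdot\mathbf 1[a\text{ is unmarked}]$. The marking rate cancels the drift of $W_a$, so $Y_a$ is a martingale. Its final value is $\mathbf 1[a\in M]$, which proves the claim about marginals.

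Let $X_s=\sum_ag_aY_a$ after $s$ steps, and let $Q_s$ be the sum of $g_a$ over the picked unmarked vertices at that time. These start at $\mathbb EX$ and $0$ respectively, and both end at $X$. By (C3), $|\Delta X|\le B$ and $0\le\Delta Q\le B$.

Condition on the past. Only live unmarked vertices can change their value $Y_a$. For such a vertex, the martingale property and (C2) give

$$\mathbb E|\Delta Y_a|=2\,\mathbb E\max(\Delta Y_a,0)\le2B\Pr[a\text{ is picked in this step}].$$

Hence $\mathbb E(\Delta X)^2\le B\,\mathbb E|\Delta X|\le2B^2\,\mathbb E\Delta Q$.

Take $\lambda=\pm\delta/(32B^2)$ and $\kappa=8B^2\lambda^2=|\lambda|\delta/4$, so that $\kappa B\le1/4$. The variable $\xi=\lambda\Delta X-\kappa\Delta Q$ satisfies $\xi\le1$ and $\mathbb E\xi=-\kappa\,\mathbb E\Delta Q$. Also,

$$\mathbb E\xi^2\le(4B^2\lambda^2+2\kappa^2B)\,\mathbb E\Delta Q\le\kappa\,\mathbb E\Delta Q.$$

Since $\mathrm e^\xi\le1+\xi+\xi^2$ for $\xi\le1$, we get $\mathbb E\,\mathrm e^\xi\le1$. Thus $\exp(\lambda X_s-\kappa Q_s)$ is a supermartingale, and

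$$\mathbb E\,\mathrm e^{(\lambda-\kappa)X}\le\mathrm e^{\lambda\mathbb EX}.$$

Apply Markov's inequality with $\lambda>0$ for the upper tail and $\lambda<0$ for the lower tail. We have $(1-\delta/4)(1+\delta)\ge1+\delta/2$ and $(1+\delta/4)(1-\delta)\le1-\delta/2$. So each tail has probability at most $\exp(-|\lambda|\delta\,\mathbb EX/2)$, which gives (4). □

Both schemes below have $(m+1)^{\mathcal O(t)}$ moves per state, and their runs have $\mathcal O(tm)$ moves. Rates and promises are explicit rational expressions in $x$, $\mu$ and the current discrete state, so bit lengths do not grow during a run. This gives the running time in Theorem 4. It remains to verify (C1)–(C3).

### 4.2 FAIRPIVOT for Every $k$

Let $\beta=3/(5t+1)$, so that $\rho=1-\beta+\beta t$. Each live vertex $u$ acts as a *pivot* for the following moves.

1. At rate $(1-\beta)tx_u$, pick $\{u\}$ and remove $\Gamma[u]$.
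2. For each $J\in\mathcal J_u$, at rate $\beta tx_u\mu_u(J)$, pick $I=J\cap A$ and remove $\Gamma[u]\cup\Gamma[I]$.

Every move removes its pivot, so a run has at most $m$ moves. For live $a$, define

$$d_a=t\,x(\Gamma[a]\cap A),\qquad l_a=t\,x(\Gamma[a]\setminus A),\qquad \psi_a=\frac{\rho x_a}{1-\beta l_a}.$$

By (3), $d_a+l_a\le t$, so the denominator exceeds $2/5$. The initial promise is $\rho x_a$.

**Intuition behind the analysis of FAIRPIVOT.** A pivot outside $\Gamma[a]$ threatens $a$ only through their common neighbors. If $a$ survives, those neighbors are gone, and the larger promise repays the risk.

*Proof of Theorem 4(a).* Fix a live $a$. By (2), $\pi_a=tx_a(1-\beta+\beta d_a)$. This lies between $tx_a/2$ and $\rho tx_a$.

*Condition (C1).* Moves with pivot in $\Gamma[a]$ have total rate $d_a$. All of them remove $a$, and they include every move that picks $a$. Their contribution to $\mathcal LW_a$ is therefore $\pi_a-d_a\psi_a$.

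The inequality $\beta(1+\rho)\le\rho/t$ holds, since it is equivalent to $t^2+t-2\ge0$. With $s=t-d_a\ge l_a$, it gives

$$(1-\beta+\beta d_a)(1-\beta l_a)\ge(\rho-\beta s)(1-\beta s)\ge\rho-\beta(1+\rho)s\ge\rho d_a/t.$$

This says that $\pi_a\ge d_a\psi_a$.

Now condition on a live pivot $u\notin\Gamma[a]$, and put $\theta=t\,x(\Gamma[u]\cap\Gamma[a]\cap A)$. By (2) and a union bound, $a$ is removed with probability at most $\beta\theta$. If $a$ survives, $l_a$ grows by at least $\theta$. The expected new promise is thus at least

$$\frac{(1-\beta\theta)\,\rho x_a}{1-\beta l_a-\beta\theta}\ge\frac{\rho x_a}{1-\beta l_a}=\psi_a.$$

So each such pivot contributes a nonnegative amount.

*Conditions (C2) and (C3).* We have $\rho\le8/5$ and $\beta\le3/(5t)$. Hence $\psi_a\le4x_a$. If a move removes a set $R$ not containing $a$, then

$$0\le\Delta\psi_a\le6x_a\,x(R\cap\Gamma[a]).$$

A live vertex $b$ is removed at rate at most $d_b+\sum_{e\in\Gamma[b]\cap A}\pi_e\le3t$. Therefore $\mathcal L^+W_a\le\pi_a+18tx_a\le37\pi_a$.

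The set $R$ lies in at most $t+1$ closed neighborhoods, so $x(R)\le t+1$. Using (3) again,

$$\sum_b|\Delta W_b|\le|I|+4x(R)+6x(R)\le21t.$$

Lemma 2 now applies with $B=37t$. □

### 4.3 FAIRCLAW for Large $k$

Let $t=L4^L$ with $L\ge4$, and set

$$\beta=\frac14+\frac3L\le1,\qquad C=\frac{4L}{L+36}.$$

Each live vertex has a *level* $j_a\in\{0,\dots,L-1\}$, initially $0$. Put $z_a=2^{j_a}x_a$ if $a$ is live, and $z_a=0$ otherwise. For live $a$, define

$$o_a=1+\tfrac1L-x(\Gamma(a)),\qquad D_a=o_a+z(\Gamma(a)),\qquad \chi_a=1-\frac{j_a}L,\qquad \psi_a=\frac{C\chi_az_a}{D_a}.$$

Initially $D_a=1+1/L$, so the initial promise is $\rho x_a$. By (3), $o_a\ge1/L$ and $z_a\le2^L/t\le1/L^2$. Consequently

$$\tfrac1L\le D_a\le2^L,\qquad z_a\le D_a/L,\qquad z(\Gamma[a])\le D_a.\tag{5}$$

Let $q_e=2^{j_e}/(tD_e)$ for live $e$, and note that $2^Lq_e\le1$. There are four kinds of moves.

1. **Claw.** For each live *center* $u$, each scale $i\in[L]$ and each $J\in\mathcal J_u$, run a trial at rate $2^{-i}z_u\mu_u(J)/L$. The trial keeps each live $e\in J\cap\Gamma(u)$ independently with probability $2^iq_e$. It picks the kept set $I$ and removes $\Gamma[I]$. Formally, each outcome $I$ is a separate move, whose rate is the trial rate times the probability of $I$.
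2. **Single.** For each live $e$, at rate $z_eo_e/D_e$, pick $\{e\}$ and remove $\Gamma[e]$.
3. **Discard.** For each live $b$, at rate $D_b-K_b$, remove $b$ alone. Here $K_b$ is the total rate of the claw and single moves that remove $b$.
4. **Promotion.** For each live $b$, at rate $(1-\beta)D_b$, increase $j_b$ by one. If $j_b=L-1$, remove $b$ instead.

By (2), the claws with a given live center $u\in\Gamma(e)$ pick a live vertex $e$ at rate

$$\sum_{i=1}^L\frac{2^{-i}z_u}{L}\cdot tx_e\cdot2^iq_e=\frac{z_uz_e}{D_e}.\tag{6}$$

Summing over $u$ and adding the single move gives $\pi_e=z_e$. Hence $K_b\le z(\Gamma[b])\le D_b$, so the discard rate is nonnegative. Moves of the first three kinds remove $b$ at total rate exactly $D_b$. A run has at most $Lm$ moves.

**Intuition behind the analysis of FAIRCLAW.** A vertex gains when its neighbors are removed and it survives. What we must control is the rate at which it is removed *together* with a neighbor. Suppose a neighbor $e$ of $a$ is picked, and a fraction $\theta$ of the neighborhood of $e$ lies in $\Gamma(a)$. With probability about $\theta$, the center of the claw also lies in $\Gamma(a)$. Such claws are rare, and their cost is shared by the many vertices they pick. The remaining cost is proportional to $\theta(1-\theta)\le1/4$. Using $L$ scales makes it unlikely that two different members of one claw remove $a$ and its neighbor.

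For adjacent live vertices $a$ and $b$, let $K_{ab}$ be the total rate of the claw and single moves that remove both. All sums over vertices in the rest of this section range over live vertices.

**Lemma 3.** *For every live $a$,*

$$\sum_{b\in\Gamma(a)}z_bK_{ab}\le\frac4LD_a^2+\beta\sum_{b\in\Gamma(a)}z_bD_b.$$

*Proof.* Split the moves counted by $K_{ab}$ into three classes.

*Class 1: claws with center in $\Gamma(a)$, and moves that pick $a$.* Their total rate is at most $z(\Gamma(a))/L+z_a\le2D_a/L$. They contribute at most $2D_a^2/L$ to the left side.

*Class 2: other moves that pick some $e\in\Gamma(a)\cap\Gamma[b]$.* For $e\in\Gamma(a)$, let $\theta_e=z(\Gamma(e)\cap\Gamma(a))\le D_e$. By (6), the moves outside Class 1 pick $e$ at rate at most $z_e(1-\theta_e/D_e)$. The vertices $b\in\Gamma(a)\cap\Gamma[e]$ have total $z$-value $\theta_e+z_e$. Exchanging the sums over $b$ and $e$, this class contributes at most

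$$\sum_{e\in\Gamma(a)}z_e\Big(1-\frac{\theta_e}{D_e}\Big)(\theta_e+z_e)\le\Big(\frac14+\frac1L\Big)\sum_{e\in\Gamma(a)}z_eD_e.$$

*Class 3: all remaining moves.* Such a move picks no vertex of $\Gamma[a]\cap\Gamma[b]$. It must therefore be a claw that picks a vertex from each of the disjoint sets $\Gamma[a]\setminus\Gamma[b]$ and $\Gamma[b]\setminus\Gamma[a]$.

Fix $u$ and $J$. Let $n_a$ be the sum of $q_e$ over the live $e\in J\cap\Gamma(u)\cap\Gamma[a]$, and define $n_b$ in the same way. Vertices are kept independently, so at scale $i$ both picks occur with probability at most

$$\min(1,2^in_a)\min(1,2^in_b)\le\tfrac12\min(1,4^in_a^2)+\tfrac12\min(1,4^in_b^2).$$

For any $r\ge0$ we have $\sum_i\min(2^{-i},2^ir^2)\le4r$. Indeed, the terms with $2^{-i}\le r$ and the other terms form two geometric series, each with sum at most $2r$. So Class 3 has rate at most

$$\frac2L\sum_uz_u\,\mathbb E_{J\sim\mu_u}[n_a+n_b].$$

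By (2) and (5),

$$\sum_uz_u\,\mathbb E_{J\sim\mu_u}[n_a]=\sum_{e\in\Gamma[a]}\frac{z_e\,z(\Gamma(e))}{D_e}\le D_a,$$

and likewise for $b$. The rate is thus at most $2(D_a+D_b)/L$. This class contributes at most $\frac2LD_a^2+\frac2L\sum_{b\in\Gamma(a)}z_bD_b$.

Adding the three contributions proves the lemma. □

*Proof of Theorem 4(b).* Fix a live $a$.

*Condition (C1).* The drift of $W_a$ has four parts.

- Picking $a$ increases $\mathbf 1[a\in P]$ at rate $z_a$.
- Moves of the first three kinds remove $a$ at rate $D_a$. They contribute $-D_a\psi_a=-C\chi_az_a$.
- Promoting $a$ does not change $D_a$. It replaces $\psi_a$ by $2C(\chi_a-1/L)z_a/D_a$, which is also correct at the top level, where this value is zero. It contributes $(1-\beta)C(\chi_a-2/L)z_a$.
- All other moves affect $\psi_a$ only through $D_a$.

Among these other moves, those of the first three kinds remove a neighbor $b$ at rate $D_b-K_{ab}$. A promotion of $b$ raises $z_b$ by at most $z_b$. By Lemma 3, the rate-weighted change of $D_a$ over these moves is at most

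$$\sum_{b\in\Gamma(a)}z_b\big[(1-\beta)D_b-(D_b-K_{ab})\big]=\sum_{b\in\Gamma(a)}z_b(K_{ab}-\beta D_b)\le\frac4LD_a^2.$$

By convexity, $\Delta(1/D_a)\ge-\Delta D_a/D_a^2$. So the fourth part is at least $-4C\chi_az_a/L$. Since $\chi_a\le1$, the four parts give

$$\mathcal LW_a\ge z_a\Big[1-C\Big(\beta+\frac6L\Big)\Big]=z_a\Big[1-C\Big(\frac14+\frac9L\Big)\Big]=0.$$

*Conditions (C2) and (C3).* By (5), $\psi_a\le4Lz_a\le1$. A move that removes or promotes $a$ has $|\Delta\psi_a|\le\psi_a$. Any other move has $|\Delta\psi_a|\le4L^2z_a|\Delta D_a|$.

A neighbor $b$ is removed or promoted at rate at most $2D_b\le2^{L+1}$, and each such move changes $z_b$ by at most $z_b$. Also $z(\Gamma(a))\le2^L$. Therefore

$$\mathcal L^+W_a\le z_a+D_a\psi_a+8L^24^Lz_a\le(5+8Lt)z_a\le t^3\pi_a.$$

Finally, let $R$ be the set of vertices that a given move removes or promotes. It lies in at most $t$ closed neighborhoods, so $z(R)\le2^Lt$. Each $b\notin R$ has $|\Delta D_b|\le z(R\cap\Gamma(b))$. Hence

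$$\sum_b|\Delta W_b|\le t+4L\,z(R)+4L^22^Lz(R)\le t^3.$$

Lemma 2 now applies with $B=t^3$. □

## 5 The Price of Ex-Post Fairness

We prove Theorem 3 by labeling the vertices of a sparse random graph. A lottery can give all vertices the same random label and collect every edge. A fair packing must use all labels, and then it collects only about one edge per vertex.

Sparse two-variable constraints also underlie the hardness results of [Lee and Manurangsi, 2024] and [Hajiaghayi and Mittal, 2026]. The encoding of labels is a version of Lemma 10.7 of the latter. We include a proof for completeness.

**Lemma 4.** *Let $h$ be a prime, $s\ge1$ and $q=h^s$. Let $\Sigma$ be the additive group of $\mathbb F_h$-affine maps $\mathbb F_q\to\mathbb F_q$, so that $|\Sigma|=q^{s+1}$. Put $r=1+(q-1)(q+sq/h+s+1)$. There are additive maps $\Lambda_1=0,\Lambda_2,\dots,\Lambda_r:\Sigma\to\mathbb F_q^2$ such that $\{\Lambda_j(\phi):j\in[r]\}=\mathbb F_q^2$ for every nonzero $\phi\in\Sigma$.*

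*Proof.* Fix a basis $b_1,\dots,b_s$ of $\mathbb F_q$ over $\mathbb F_h$, and write $\phi_i=\phi(b_i)-\phi(0)$. Take the zero map and all nonzero $\mathbb F_q$-multiples of the following maps:

1. $\phi\mapsto(0,\phi(\xi))$, for $\xi\in\{0,b_1,\dots,b_s\}$;
2. $\phi\mapsto\phi(\xi)\,(1,\xi)$, for $\xi\in\mathbb F_q$;
3. $\phi\mapsto(\phi_i,\ \xi\phi_i-b_i\phi(\xi))$, for $i\in[s]$ and $\xi$ in the $\mathbb F_h$-span of the other basis vectors.

Let $\phi\ne0$. It suffices to find a nonzero value on each line through the origin. The first family covers the vertical line. The second covers the line through $(1,\zeta)$ when $\phi(\zeta)\ne0$.

If $\phi(\zeta)=0$, then $\phi$ is not constant, so some $\phi_i\ne0$. Write $\zeta=\xi+\omega b_i$, with $\omega\in\mathbb F_h$ and $\xi$ in the span of the other basis vectors. Then $\phi(\xi)=-\omega\phi_i$, and the third family gives the value $\phi_i\,(1,\zeta)$. □

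**Lemma 5.** *Let $d\ge1$, $\eta\in(0,1]$ and $\sigma=(\mathrm ed)^{-1}(3\mathrm e^2d)^{-1/\eta}$. For every even $n_0$, there is a union of $d$ perfect matchings on $n_0$ vertices, with parallel edges allowed, in which every set $U$ of at most $\sigma n_0$ vertices spans at most $(1+\eta)|U|$ edges.*

*Proof.* Choose the matchings independently and uniformly. Fix $U$ of size $u$ with $1\le u\le\sigma n_0$, and let $g=\lceil(1+\eta)u\rceil$. There are at most $du^2/2$ ways to choose a pair in $U$ together with a matching. Any $g$ such choices are all present with probability at most $(n_0-u)^{-g}\le(2/n_0)^g$. So $U$ spans at least $g$ edges with probability at most

$$\Big(\frac{\mathrm edu^2}{gn_0}\Big)^g\le\Big(\frac{\mathrm edu}{n_0}\Big)^{(1+\eta)u}.$$

There are at most $(\mathrm en_0/u)^u$ sets of size $u$. The total failure probability is therefore at most

$$\sum_{u\ge1}\big[\mathrm e^2d(\mathrm ed\sigma)^\eta\big]^u=\sum_{u\ge1}3^{-u}<1.\qquad\square$$

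*Proof of Theorem 3.* Put $\eta=\epsilon/5$ and $s=\lceil2/\eta\rceil+3$. Apply Lemma 4 with the largest prime $h$ for which $2r+1\le k$, and let $d=q^2$. As $k\to\infty$, we have $r=(1+o(1))d$, and the prime number theorem gives $d=(1/2-o(1))k$. Since $|\Sigma|\ge d^{2+1/\eta}$, we also have $\sigma|\Sigma|\ge4\gamma$ for large $k$.

*The instance.* Take the graph of Lemma 5, with its matchings indexed by $\mathbb F_q^2$. For each edge $e=vv'$ of matching $i$ and each label $\phi\in\Sigma$, create a set of weight one:

$$S_{e,\phi}=\big\{(v,j,i+\Lambda_j(\phi)),\ (v',j,i+\Lambda_j(\phi)):j\in[r]\big\}\cup\{(e,\phi)\}.$$

The private element $(e,\phi)$ has color $\phi$. All other elements have one additional color $*$. Set

$$p_\phi=\frac1{(2r+1)|\Sigma|},\qquad p_*=\frac{2r}{2r+1}.$$

Sets with the same label are disjoint, because distinct edges at a vertex belong to distinct matchings. Sets with labels $\phi\ne\phi'$ intersect whenever their edges share a vertex. Indeed, if the edges lie in matchings $i$ and $i'$, Lemma 4 gives a $j$ with $\Lambda_j(\phi-\phi')=i'-i$.

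*The optimum.* Taking all sets of one uniformly random label is a fair lottery of weight $dn_0/2$. Each set contains two of the $dn_0$ elements with $j=1$, so no packing has larger weight. Thus $\mathrm{OPT}=dn_0/2$, and $\nu\to\infty$ as $n_0\to\infty$.

*Fair packings.* Consider a $\gamma$-fair packing. It contains $N_\phi$ sets of label $\phi$. Let $U_\phi$ be the set of endpoints of their edges. The sets $U_\phi$ are pairwise disjoint, so some label $\phi_0$ has $|U_{\phi_0}|\le n_0/|\Sigma|\le\sigma n_0$. Lemma 5 gives $N_{\phi_0}\le2n_0/|\Sigma|$.

By fairness, every label $\phi$ satisfies

$$|U_\phi|\le2N_\phi\le2\gamma N_{\phi_0}\le4\gamma n_0/|\Sigma|\le\sigma n_0.$$

Lemma 5 now applies to every $U_\phi$. For large $k$, the weight of the packing is

$$\sum_\phi N_\phi\le(1+\eta)n_0=\frac{2(1+\eta)}d\,\mathrm{OPT}\le\frac{4+\epsilon}k\,\mathrm{OPT}.$$

Every other packing has weight at most OPT, which proves the theorem. □
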